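\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R})}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{How Many Factions Can Two Parties Sustain?\\
A Two-Thirds Law for Intolerant Satisficing Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Wasserstein gradient flow model of Lanzetti, Hajar, and D\"orfler, two parties compete for a Gaussian electorate of satisficing voters. We ask how fragmented the parties can remain forever. Let $\theta$ be the ratio of the voters' tolerance to the width of the electorate. For sufficiently small $\theta$, we prove that the largest number of factions in a Lyapunov stable equilibrium is $\theta^{-2/3}$, up to absolute constant factors. The upper bound fails without stability. In the same regime, the largest distance between the parties at equilibrium is of order $\theta^{1/3}$ electorate widths, against $\theta\sqrt{\ln(1/\theta)}$ for homogeneous parties. The lower bounds follow from a persistence theorem: if the initial distributions consist of atoms in a fixed bounded range, each has mass at least a large multiple of $\theta^{2/3}$, and rival atoms are well separated, then rivals never cross and the flow converges to a stable equilibrium with the same interleaving. As a consequence, initial conditions leading to order $\theta^{-2/3}$ factions can be found in any fixed open set once $\theta$ is small enough.
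\end{abstract}

\section{Introduction}
Political parties are often divided into wings, and the wings of rival parties need not be sorted from left to right. Yet the known results on the model of~\cite{Lanzetti2022}, in which a party is a distribution of vote-seeking candidates, point towards unity. Two parties supported near the polarized equilibrium contract to two points, and so do the parties in the simulations reported there. Indeed, candidates of the same party do not interact in this model, and all of them are drawn to the center.

However, a candidate on the way to the center may be blocked by a group of rivals, who may be blocked in turn by another group from the first party. How many factions can hold each other in place in this way? Since the electorate is $1/\theta$ tolerance lengths wide, one might expect $1/\theta$. We show that the answer is $\theta^{-2/3}$. The binding constraint is the load that small inner factions can bear.

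\subsection{Related Literature}
The satisficing model with one position per party is due to~\cite{Yang2020}, and a multi-dimensional version is studied in~\cite{Venegeroles2024}. Its distributional extension~\cite{Lanzetti2022} is our starting point. That work finds the equilibria with two homogeneous parties and proves local convergence, but it leaves the other equilibria open. The recent paper~\cite{Liu2026} adds diffusion, further parties, and electoral rules, and determines when a common centrist profile loses linear stability. These works do not count factions. In the compromise model of~\cite{BenNaim2005}, the number of clusters is linear in the width of the spectrum.

Mathematically, the model is a two-species nonlocal interaction equation. For one species on the line, Fellner and Raoul~\cite{Fellner2010,Raoul2012} showed that regular potentials lead to steady states made of Dirac masses, and gave criteria for their local stability. Our finiteness argument and our stability test are in their spirit. Cardinality estimates for minimizers with mildly repulsive potentials appear in~\cite{Carrillo2017}, and periodic chains of two alternating species in~\cite{Betermin2018}. We are not aware of earlier matching bounds on the number of atoms over all stable states of such an equation.

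We borrow from information theory and statistics the idea of counting atoms as zeros of an entire function~\cite{Dytso2020,Polyanskiy2020}. For Gaussian kernels, it gives bounds that are quadratic in the length of the support. We need a linear bound, and obtain it by combining a local zero count with stability and a balance of forces.

\subsection{Contributions}
We make three contributions, all for small $\theta$. First, we bound the spread of every equilibrium. Second, we bound the number of factions of every stable equilibrium, with no assumption on their sizes or arrangement, and we show that stability is needed. Third, we prove that well-separated interleavings with sufficiently large shares survive the dynamics, even far from equilibrium. This shows that both bounds have the right order.

\subsection{Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

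\section{The Distributional Satisficing Model}\label{sec:model}

\subsection{The Model from~\cite{Lanzetti2022}}
Voters are distributed according to $\rho=\mathcal N(0,\sigma_0^2)$. A voter at $x$ accepts a candidate at $y_i$ with probability $s_i=\exp(-(x-y_i)^2/(2\sigma^2))$, and tosses a fair coin if both candidates are acceptable. The candidate of party~1 thus expects
\begin{equation*}
\tilde V_1(y_1,y_2)=\int_\reals s_1\left(1-\tfrac12 s_2\right)\d\rho(x)
\end{equation*}
votes. Party $i$ is a measure $\mu_i\in\Ptwo$, the space of probability measures with finite second moment. The Wasserstein gradient flow transports the candidates of party~1 with velocity
\begin{equation}\label{eq:flow}
\dot y_1=k\int_\reals\nabla_{y_1}\tilde V_1(y_1,y_2)\,\d\mu_2(t)(y_2),
\end{equation}
where $k>0$, and those of party~2 symmetrically. The kernel is bounded and Lipschitz, so the standard fixed-point argument~\cite{Dobrushin1979} gives a unique global solution.

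A pair $(\mu_1,\mu_2)$ is an \emph{equilibrium} if the velocity of party $i$ vanishes on $\supp\mu_i$ for $i=1,2$. We write $W$ for the quadratic Wasserstein distance and give $\Ptwo^2$ the product metric. \emph{Stable} always means Lyapunov stable in this metric, with respect to all perturbations in $\Ptwo^2$.

\subsection{Factions}
A \emph{faction} is an atom of $\mu_1$ or $\mu_2$, and its \emph{share} is its mass. Factions of different parties are \emph{rivals}. The number of factions of a finitely supported pair is
\begin{equation*}
N(\mu_1,\mu_2)\coloneqq|\supp\mu_1|+|\supp\mu_2|.
\end{equation*}
We work in the following regime.

\begin{assumption}[Intolerant voters]\label{ass}
The ratio $\theta\coloneqq\sigma/\sigma_0$ is at most $\theta_0$, a small positive absolute constant determined by the proofs.
\end{assumption}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. As a benchmark, the explicit polarized equilibrium $(\delta_{-y^\ast},\delta_{y^\ast})$ of~\cite{Lanzetti2022,Yang2020} has $N=2$ and, as $\theta\to0$,
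\begin{equation}\label{eq:benchmark}
W(\delta_{-y^\ast},\delta_{y^\ast})\sim\sigma_0\,\theta\sqrt{8\ln(1/\theta)}.
\end{equation}

\section{Results}\label{sec:results}

\subsection{Limits to Fragmentation}
We begin with the region that an equilibrium can occupy.

\begin{theorem}[Spread]\label{thm:spread}
Under Assumption~\ref{ass}, both distributions of every equilibrium are finitely supported in $[-C\theta^{1/3}\sigma_0,\,C\theta^{1/3}\sigma_0]$.
\end{theorem}

This interval is of order $\theta^{-2/3}$ tolerance lengths wide. The next theorem says that a stable equilibrium has on average a bounded number of factions per tolerance length in it.

\begin{theorem}[Number of factions]\label{thm:count}
Under Assumption~\ref{ass}, every stable equilibrium satisfies $N\le C\theta^{-2/3}$.
\end{theorem}

Factions are counted however small they are and however close they lie to one another. The bound is not a consequence of Theorem~\ref{thm:spread} alone:

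\begin{proposition}[Stability is needed]\label{prop:unstable}
There is a family of equilibria, indexed by $\theta\le\theta_0$, for which $\theta^{2/3}N\to\infty$ as $\theta\to0$.
\end{proposition}

\subsection{Persistence of Fragmentation}
In the other direction, distance between rivals is enough for stability.

\begin{lemma}[Stability test]\label{lem:test}
Under Assumption~\ref{ass}, an equilibrium whose rival factions are at least $3\sigma$ apart is stable. Moreover, it attracts exponentially in $W$ every initial condition obtained by displacing its candidates by a uniformly sufficiently small amount.
\end{lemma}

Given two distributions with finite disjoint supports, list all their atoms from left to right. A \emph{run} is a maximal block of consecutive atoms of the same party. The \emph{pattern} is the ordered list of the parties and total shares of the runs.

\begin{theorem}[Persistence]\label{thm:persist}
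For every $K\ge1$ there is $\Lambda>0$, depending only on $K$, with the following property. Let Assumption~\ref{ass} hold, and suppose that
\begin{itemize}
\item the initial distributions are finitely supported in $[-K\sigma_0,K\sigma_0]$;
\item each atom has share at least $\Lambda\theta^{2/3}$; and
\item rival atoms start at least $3\sigma\sqrt{\ln(1/\theta)}$ apart.
\end{itemize}
Then rival atoms stay at least $3\sigma$ apart at all times, and the solution converges in $W$ to a stable equilibrium. This equilibrium has the initial pattern, with exactly one faction per run, and it depends on the initial condition only through the pattern.
\end{theorem}

In other words, the flow forgets where the candidates started but remembers how the parties were interleaved. Choosing the pattern suitably answers our question.

\begin{corollary}[Two-thirds law]\label{cor:law}
Under Assumption~\ref{ass}, with the maximum and the supremum taken over stable equilibria,
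\begin{gather*}
c\,\theta^{-2/3}\le\max N(\mu_1,\mu_2)\le C\theta^{-2/3},\\
c\,\theta^{1/3}\sigma_0\le\sup W(\mu_1,\mu_2)\le C\theta^{1/3}\sigma_0 .
\end{gather*}
Moreover, for every integer $1\le n\le c\,\theta^{-2/3}$ there is a stable equilibrium in which each party has exactly $n$ factions of equal share.
\end{corollary}

The polarization in the second line exceeds~\eqref{eq:benchmark} by an unbounded factor. It occurs when small interleaved factions at the center form a wedge between the main bodies of the two parties.

Highly fragmented equilibria can be reached from the vicinity of any state.

\begin{corollary}[Reachability]\label{cor:dense}
Fix $\sigma_0$ and a nonempty open set $\mathcal U\subset\Ptwo^2$. There is $c_{\mathcal U}>0$ such that, for all sufficiently small $\theta$, some solution starting in $\mathcal U$ converges to a stable equilibrium with $N\ge c_{\mathcal U}\,\theta^{-2/3}$.
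\end{corollary}

\begin{remark}
Theorem~\ref{thm:persist} applies to any fixed finite sample of candidates with distinct positions, once $\theta$ is small enough. If each party draws $M$ candidates independently from the same atomless law, the expected number of runs is $M+1$. By contrast, the two-party simulation in~\cite[Section IV-A]{Lanzetti2022} starts with the parties on opposite sides of the origin, and hence with two runs.
\end{remark}

\subsection{Discussion}
The exponent has a simple heuristic explanation. Measure lengths in units of $\sigma$, and consider $N$ alternating factions with shares of order $1/N$ and gaps of order one. The pull towards the center at position $x$ is of order $\theta^2x$ per unit mass, so the middle of the chain carries a load of order $\theta^2N$. The repulsion between two neighbors is at most of the order of the product of their shares, $N^{-2}$. The chain can therefore hold only if $N^3\lesssim\theta^{-2}$. The resulting width has the familiar scaling of a locally repelling gas in a harmonic trap.

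The proofs must go beyond this picture in two respects. First, a general equilibrium need not alternate or have comparable shares, and Proposition~\ref{prop:unstable} shows that force balance alone does not give the count. Second, in Theorem~\ref{thm:persist} the initial pull towards the center can be of order $\theta$, far above the load $\theta^{4/3}$ that the chain can bear. We show that only a small part of this pull is ever transmitted between rivals.

Our constants are not optimized, and we make no claim about the value $\theta\approx0.42$ calibrated in~\cite{Lanzetti2022}. Likewise, Corollary~\ref{cor:dense} does not assert that maximal fragmentation is typical.

\section{Conclusion}\label{sec:conclusion}
For sufficiently intolerant voters, two satisficing parties can stably sustain order $\theta^{-2/3}$ factions and no more. Such factions can hold the parties a distance of order $\theta^{1/3}\sigma_0$ apart, and no equilibrium exceeds this order. It remains open whether $\theta^{2/3}\max N$ converges, and how many factions emerge from fixed overlapping densities as $\theta\to0$.

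\appendix

\subsection{Normalization and Preliminaries}
Set $\lambda=(1+\theta^2)^{-1}$ and
\begin{gather*}
\kappa=1-\lambda^2,\qquad R=\kappa^{-1/3},\\
\tau=\sigma\sqrt{1+\lambda},\qquad a=\frac{1}{2\sqrt{1+\lambda}}.
\end{gather*}
Then $\kappa\sim2\theta^2$, $\sigma\le\tau\le\sqrt2\sigma$, $\frac13\le a\le\frac12$, and $1-\lambda\le\kappa$. We use freely that $\kappa$ is small; in particular, $\lambda\ge\frac89$. Define $w(x)=e^{-\kappa x^2/2}$ and the symmetric kernel
\begin{equation}\label{eq:G}
\begin{aligned}
G(x,y)&=w(x)\,e^{-(\lambda x-y)^2/2}\\
&=e^{-\lambda(x-y)^2/2}\,e^{-(1-\lambda)(x^2+y^2)/2}.
\end{aligned}
\end{equation}
Gaussian integration gives
\begin{equation*}
\tilde V_1(\tau x,\tau y)=\sqrt{1-\lambda}\,\big(w(x)-aG(x,y)\big).
\end{equation*}
We measure positions in units of $\tau$, call the rescaled parties $\mu$ and $\nu$, and put $Q(x,y)=aG(x,y)-w(x)-w(y)$. After a linear change of time, \eqref{eq:flow} transports $\mu$ by $v_\nu$ and $\nu$ by $v_\mu$, where $v_\nu(x)=-\int Q_x(x,y)\,\d\nu(y)$.

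We use two expressions for this field. The first is
\begin{equation}\label{eq:v}
v_\nu(x)=-\omega_\nu(x)\,x+a\lambda\int(x-y)G(x,y)\,\d\nu(y),
\end{equation}
where $\omega_\nu=\kappa w-a(1-\lambda)\int G(\cdot,y)\,\d\nu(y)\ge\kappa w/2$. The second is $v_\nu=wF_\nu$, with
\begin{equation}\label{eq:F}
\begin{aligned}
F_\nu(x)={}&-\kappa x\\
&+a\int\big(\kappa x+\lambda(\lambda x-y)\big)e^{-(\lambda x-y)^2/2}\d\nu(y).
\end{aligned}
\end{equation}
For $x>0$ we have $F_\nu(x)\le-\kappa x/2+e^{-1/2}/2$. Hence, by symmetry, for every $\nu$,
\begin{equation}\label{eq:inward}
x\,v_\nu(x)<0\quad\text{whenever }|x|\ge1/\kappa .
\end{equation}

The \emph{pressure} at $s\in\reals$ is the total repulsion between rivals on opposite sides of $s$:
\begin{equation*}
p(s)=a\lambda\iint(x-y)(\one_{x>s}-\one_{y>s})\,G\,\d\mu(x)\,\d\nu(y).
\end{equation*}
Its integrand is nonnegative.

Finally, for $u\in\reals^2$ let $\Delta u=u_1-u_2$ and
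\begin{equation*}
Du=\lambda(x-y)\Delta u+(1-\lambda)(xu_1+yu_2).
\end{equation*}
Then $\nabla G\cdot u=-G\,Du$, and
\begin{equation}\label{eq:hess}
\frac{\nabla^2G[u,u']}{G}=Du\,Du'-\lambda\,\Delta u\,\Delta u'-(1-\lambda)\,u\cdot u'.
\end{equation}
The definition of $D$ also gives
\begin{equation}\label{eq:DD}
\lambda^2(x-y)^2(\Delta u)^2\le2(Du)^2+2\kappa^2(x^2+y^2)|u|^2 .
\end{equation}
Consider the set
\begin{equation*}
\Omega=\left\{(x,y):\ \kappa x^2,\kappa y^2\le\tfrac1{16},\ |x-y|\ge\tfrac32\right\},
\end{equation*}
which has two convex components. On $\Omega$ we have $\lambda(x-y)^2\ge2$, so \eqref{eq:DD} gives $\lambda(\Delta u)^2\le(Du)^2+\frac\kappa8|u|^2$, and \eqref{eq:hess} gives $\nabla^2G\succeq-\frac98\kappa I$. Moreover, $-w''(x)=\kappa(1-\kappa x^2)w(x)\ge0.9\kappa$ there. Therefore
\begin{equation}\label{eq:convex}
\nabla^2Q\succeq\tfrac\kappa3 I\quad\text{on }\Omega .
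\end{equation}

\subsection{The Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Let $(\mu,\nu)$ be an equilibrium. The functions $F_\mu$ and $F_\nu$ are entire, so by~\eqref{eq:inward} both supports are finite subsets of $(-1/\kappa,1/\kappa)$. Let $m=\mu+\nu$ and $X=\max\supp m$. By reflection, it suffices to show $X\le CR$, and we may assume $X>0$. Define
\begin{gather*}
M(s)=m((s,\infty)),\qquad \ell(s)=\int e^{-|x-s|}\d m(x),\\
\Phi(s)=\int_s^\infty\ell(u)\,\d u .
\end{gather*}
Then $\ell\le2$, $\int_\reals\ell=4$, and
\begin{equation}\label{eq:Phi}
\Phi(u)\le2M(s)+e^{-(u-s)}\ell(s)\quad\text{for }u\ge s.
\end{equation}

Let $0\le s<X$. Summing the equilibrium equations over all factions to the right of $s$ and using~\eqref{eq:v}, we get
\begin{equation}\label{eq:balance}
p(s)\ge\frac{\kappa s}{2}\int_{x>s}w\,\d m>0\quad\text{if }s>0 .
\end{equation}
For $y\le s<x\le1/\kappa$, the numbers $\lambda x-y$ and $x-y$ differ by at most one. The first form in~\eqref{eq:G} then gives
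\begin{equation*}
(x-y)G(x,y)\le Cw(x)\,e^{-|x-s|}e^{-|y-s|}.
\end{equation*}
Thus $p(s)\le C\ell(s)\int_{x>s}w\,\d m$, and~\eqref{eq:balance} yields
\begin{equation}\label{eq:ell}
\kappa s\le C\ell(s).
\end{equation}
Integrating over $[0,X)$ gives $\kappa X^2\le C$. Hence $w\ge c$ on $[0,X]$, and the same two estimates now give
\begin{equation}\label{eq:pM}
c\,\kappa s\,M(s)\le p(s)\le C\ell(s)^2 .
\end{equation}
By \eqref{eq:Phi} with $u=s$, \eqref{eq:ell}, and \eqref{eq:pM}, we have $\kappa s\,\Phi(s)\le C\ell(s)^2$. Since $\Phi'=-\ell$, this means
\begin{equation}\label{eq:ode}
-\big(\sqrt\Phi\big)'(s)\ge c\sqrt{\kappa s}\quad\text{on }[0,X).
\end{equation}
Integration gives $2\ge\sqrt{\Phi(0)}\ge c\sqrt\kappa X^{3/2}$, that is, $X\le CR$. Finally, $\tau R\le C\theta^{1/3}\sigma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We keep the notation of the previous proof. By reflection and exchange of the parties, it suffices to count the atoms of $\mu$ in $[0,X]$, assuming $X\ge0$. For $0\le s\le X+1$, let $n(s)$ be the number of atoms of $\mu$ in $[s-1,s+1]$. The desired count is at most $\int_0^{X+1}n(s)\,\d s$. Put
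\begin{equation*}
L=4\ln(1/\kappa),\qquad \ell_*(s)=\ell(s)+1/R .
\end{equation*}
We show that many atoms near $s$ make the velocity field flat, that a flat field can stably carry only a small pressure, and that the pressure is not small.

\emph{Step 1: many atoms make the field flat.}
Fix $s$ and write $n=n(s)$ and $\ell_*=\ell_*(s)$. Recall that $s\le CR$. For $\zeta\in\mathbb C$, the integrand of~\eqref{eq:F} at $x=s+\zeta$ has modulus at most
\begin{equation*}
C(1+|\zeta|)(1+|q|)\,e^{-q^2/2+|\zeta|^2/2},
\end{equation*}
where $q=\lambda\operatorname{Re}x-y$. We have $(1+|q|)e^{-q^2/2}\le Ce^{-|q|}$ and $|q|\ge|y-s|-|\zeta|-1$. Also, $|\kappa x|\le C(1+|\zeta|)/R$. It follows that
\begin{equation*}
|F_\nu(s+\zeta)|\le C\ell_*e^{|\zeta|^2}.
\end{equation*}
Suppose $n\ge400$ and let $\varrho=\sqrt n/10$. The function $F_\nu(s+\cdot)$ has $n$ zeros in $[-1,1]$. Divide by the corresponding linear factors and apply the maximum principle on $|\zeta|\le7\varrho$. For $|\zeta|\le\varrho$, this gives
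\begin{equation*}
|F_\nu(s+\zeta)|\le C\ell_*e^{49\varrho^2}\Big(\frac{\varrho+1}{7\varrho-1}\Big)^n
\le C\ell_*e^{0.49n}3^{-n}.
\end{equation*}
By Cauchy's estimate and $v_\nu=wF_\nu$, for real $x$,
\begin{equation}\label{eq:flat}
|F_\nu(x)|+|v_\nu'(x)|\le C\ell_*e^{-n/2}\ \text{ if }|x-s|\le\tfrac{\sqrt n}{20}.
\end{equation}

A first consequence is the crude bound
\begin{equation}\label{eq:crude}
\sqrt{n(s)}\le20\,(L+|X-s|)\le CR .
\end{equation}
Indeed, otherwise \eqref{eq:flat} would give $|F_\nu(X+L)|\le Ce^{-200L^2}$. But $\nu$ has no mass beyond $X$, so \eqref{eq:F} gives $F_\nu(X+L)\le-\kappa L+Ce^{-L}\le-\kappa$, a contradiction for small $\kappa$.

\emph{Step 2: the second-order condition.}
Moving the atoms while keeping their shares $m_i$ fixed reduces the flow to the gradient system
\begin{equation}\label{eq:particles}
m_i\dot x_i=-\partial_{x_i}E,\qquad E=\iint Q\,\d\mu\,\d\nu .
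\end{equation}
Near the equilibrium, the product Wasserstein metric on these configurations is a weighted Euclidean metric. If $\nabla^2E$ had a negative direction, the linearization would have a positive eigenvalue, and the equilibrium would be unstable by Lyapunov's indirect method~\cite[Theorem 4.7]{Khalil2002}. So $\nabla^2E\succeq0$.

Let $A=-v_\nu'$ and $B=-v_\mu'$. Displace the atoms of $\mu$ in a set $J$ by one common amount and those of $\nu$ in a set $J'$ by another. Positive semidefiniteness gives
\begin{equation}\label{eq:second}
a^2\Big(\iint_{J\times J'}G_{xy}\,\d\mu\,\d\nu\Big)^2\le\int_JA\,\d\mu\int_{J'}B\,\d\nu .
\end{equation}
Here
\begin{equation}\label{eq:A}
A(x)=\kappa(1-\kappa x^2)w(x)+a\int G_{xx}(x,y)\,\d\nu(y),
\end{equation}
the formula for $B$ is analogous, and
\begin{align*}
G_{xx}&=\big((x-\lambda y)^2-1\big)G,\\
G_{xy}&=\big(\lambda+(x-\lambda y)(y-\lambda x)\big)G .
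\end{align*}
By Theorem~\ref{thm:spread} and~\eqref{eq:crude}, all points used in Step~3 satisfy $|x|,|y|\le CR$. For such points $\kappa x^2$, $\kappa y^2$, $\kappa|x|$, and $\kappa|y|$ are uniformly small. Hence the first term in~\eqref{eq:A} is nonnegative, $|G_{xx}|\le Ce^{-|x-y|}$, and
\begin{equation}\label{eq:signs}
\min\{G_{xx},-G_{xy}\}\ge c\,e^{-(x-y)^2/2}\ \text{ if }|x-y|\ge\tfrac32 .
\end{equation}

\emph{Step 3: many atoms force a small pressure.}
We claim that, for $0\le s<X$,
\begin{equation}\label{eq:key}
p(s)\le C\ell_*(s)^2e^{-c\,n(s)} .
\end{equation}
Let $d=\sqrt n/40$. If $d<6$, the claim follows from~\eqref{eq:pM}, so assume $d\ge6$. Let $I_1=[s-d,s+d]$ and $I_2=[s-2d,s+2d]$. On $I_2$, \eqref{eq:flat} and the formula for $B$ give
\begin{equation*}
|A|\le C\ell_*e^{-n/2},\qquad |B|\le C\ell_*e^{2d}.
\end{equation*}
Moreover, $m(I_2)\le\ell_*e^{2d}$.

Fix $u\in I_1$ and let
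\begin{gather*}
J=[u-\tfrac12,u+\tfrac12],\qquad J_0=(u-2,u+2),\\
J'=I_2\setminus J_0 .
\end{gather*}
By~\eqref{eq:signs}, $-G_{xy}\ge ce^{-8d^2}$ on $J\times J'$. Since $16d^2=n/100$, inequality~\eqref{eq:second} gives
\begin{equation}\label{eq:far}
\mu(J)\nu(J')\le C\ell_*^2e^{16d^2+2d-n/2}\le C\ell_*^2e^{-n/4}.
\end{equation}
On $J\times J_0$ the function $G_{xy}$ changes sign, so we argue differently. Evaluate~\eqref{eq:A} at $u+4\in I_2$. By~\eqref{eq:signs}, the integrand is at least $c$ on $J_0$, and it can be negative only on $(u+\frac52,u+\frac{11}2)\subset J'$. Therefore
\begin{equation*}
\nu(J_0)\le C|A(u+4)|+C\nu(J').
\end{equation*}
Multiplying by $\mu(J)\le\ell_*e^{2d}$ and using~\eqref{eq:far}, we obtain $\mu(J)\nu(I_2)\le C\ell_*^2e^{-n/4}$. Covering $I_1$ by at most $Cd$ intervals $J$ gives
\begin{equation*}
\mu(I_1)\nu(I_1)\le C\ell_*^2e^{-n/5}.
\end{equation*}
This bounds the contribution of $I_1\times I_1$ to $p(s)$. Every other pair contributing to $p(s)$ satisfies $|x-y|=|x-s|+|y-s|>d$, and so
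\begin{equation*}
|x-y|\,G\le Ce^{-d^2/8}e^{-|x-s|}e^{-|y-s|}.
\end{equation*}
These pairs contribute at most $C\ell_*^2e^{-d^2/8}$, which proves~\eqref{eq:key}.

\emph{Step 4: summation.}
Let $0<s\le X-L$ and $u=(s+X)/2$. Integrating~\eqref{eq:ode} from $u$ to $X$ gives $\Phi(u)\ge c\kappa X(X-s)^2\ge c\kappa$. The last term in~\eqref{eq:Phi} is at most $2e^{-L/2}=2\kappa^2$ and can be absorbed. Thus $M(s)\ge c\kappa X(X-s)^2$, and by~\eqref{eq:pM},
\begin{equation*}
p(s)\ge cR^{-6}s^2(X-s)^2 .
\end{equation*}
Comparing this with~\eqref{eq:key}, we find
\begin{equation*}
n(s)\le C\Big(1+\ln(1+R\ell(s))+\ln_+\frac Rs+\ln_+\frac R{X-s}\Big).
\end{equation*}
We have $\int\ln(1+R\ell)\le R\int\ell=4R$ and $\int_0^\infty\ln_+(R/s)\,\d s=R$. So these values of $s$ contribute at most $CR$ to $\int n$. The remaining values form an interval of length at most $L+1$, on which $n\le CL^2$ by~\eqref{eq:crude}. Altogether,
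\begin{equation*}
\int_0^{X+1}n(s)\,\d s\le CR+CL^3\le C\theta^{-2/3}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
Let $\mu$ minimize
\begin{equation*}
\mathcal J(\mu)=\iint(Q+2)\,\d\mu\,\d\mu
\end{equation*}
over the probability measures on $[-1/\kappa,1/\kappa]$. Taking first variations shows that every point of $\supp\mu$ minimizes $\int Q(\cdot,y)\,\d\mu(y)$ on this interval. By~\eqref{eq:inward}, these minima are interior. So $(\mu,\mu)$ is an equilibrium, and by Theorem~\ref{thm:spread}, $\mu$ has finitely many atoms, say $n$, all in $[-CR,CR]$.

Let $\alpha_R$ be the image of $\mu$ under $x\mapsto x/R$, let $\hat\alpha_R$ be its characteristic function, and let $g_R(\xi)=e^{-\xi^2/(4\lambda R^2)}$. By the second form in~\eqref{eq:G} and Fourier inversion, as $R\to\infty$,
\begin{equation*}
R\mathcal J(\mu)=(1+o(1))\Big(\int x^2\d\alpha_R+\frac{\|g_R\hat\alpha_R\|_2^2}{4\sqrt\pi}\Big).
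\end{equation*}
The same formula holds uniformly for all competitors supported in $[-CR,CR]$.

Any sequence $R\to\infty$ has a subsequence along which $\alpha_R$ converges weakly to some $\alpha$. Comparison with a dilated uniform law shows that $R\mathcal J(\mu)$ is bounded, so $\hat\alpha\in L^2$ by Fatou's lemma. Comparison with the dilate of $\alpha$ then gives $\limsup\|g_R\hat\alpha_R\|_2\le\|\hat\alpha\|_2$. Together with pointwise convergence, this implies $g_R\hat\alpha_R\to\hat\alpha$ in $L^2$.

Fix $T>0$. The functions $\one_{|\xi|\le TR}/g_R$ are uniformly bounded and converge pointwise to one. Hence $\int_{|\xi|\le TR}|\hat\alpha_R|^2\to\|\hat\alpha\|_2^2$. On the other hand, the Fej\'er kernel is nonnegative, so
\begin{equation*}
\int\Big(1-\frac{|\xi|}{TR}\Big)_+|\hat\alpha_R|^2\,\d\xi\ge TR\sum_x\mu(\{x\})^2\ge\frac{TR}{n}.
\end{equation*}
Thus $\limsup R/n\le\|\hat\alpha\|_2^2/T$ along the subsequence. Since $T$ and the original sequence were arbitrary, $n/R\to\infty$.
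\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We adapt the convexity argument of~\cite{Lanzetti2022}, allowing a small mass of distant candidates. Let $(\mu^*,\nu^*)$ be the equilibrium. Its rivals are at least $3\sigma/\tau\ge2$ apart. In this proof, $C_\kappa$ denotes constants depending on $\kappa$.

Couple the initial data optimally to $\mu^*$ and $\nu^*$ by two independent pairs of random variables $(X_0,X^*)$ and $(Y_0,Y^*)$. Let $X_t$ and $Y_t$ follow the flow, and set
\begin{equation*}
Z_t=(X_t-X^*,Y_t-Y^*),\qquad h(t)^2=\mathbb E|Z_t|^2 .
\end{equation*}
By Theorem~\ref{thm:spread} and~\eqref{eq:convex}, $v_{\nu^*}'\le-\kappa/3$ on the interval of radius $\frac14$ around each atom of $\mu^*$. So $v_{\nu^*}$ points strictly inwards at its endpoints. Since $\|v_{\nu(t)}-v_{\nu^*}\|_\infty\le C_\kappa h(t)$, there is $h_0>0$ such that these intervals are forward invariant while $h\le h_0$. The same holds for the other party.

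Let $\mathcal B$ be the event that a component of $Z_0$ exceeds $\frac14$ in modulus, so that $\mathbb P(\mathcal B)\le16h(0)^2$. By independence and the equilibrium equations,
\begin{equation*}
\tfrac12\tfrac{\d}{\d t}h^2=-\mathbb E\big[(\nabla Q(X_t,Y_t)-\nabla Q(X^*,Y^*))\cdot Z_t\big].
\end{equation*}
Outside $\mathcal B$, and while $h\le h_0$, both points lie in the same component of $\Omega$, where \eqref{eq:convex} applies. On $\mathcal B$ we use that $\nabla Q$ is Lipschitz. This gives
\begin{equation*}
\tfrac12\tfrac{\d}{\d t}h^2\le-\tfrac\kappa3h^2+C_\kappa\,\mathbb E\big[|Z_t|^2\one_{\mathcal B}\big].
\end{equation*}
By~\eqref{eq:inward}, $|X_t|\le\max\{|X_0|,1/\kappa\}$, and likewise for $Y_t$. So $|Z_t|\le|Z_0|+C_\kappa$, and the last expectation is at most $C_\kappa h(0)^2$. Hence $h(t)\le C_\kappa h(0)$ while $h\le h_0$. If $h(0)$ is small, this bound holds for all times, which is stability. If in addition $\mathbb P(\mathcal B)=0$, then $h(t)\le e^{-\kappa t/3}h(0)$.
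\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:persist}]
Let $x_i$ and $m_i$ be the positions and shares of the atoms of both parties. After changing $\Lambda$ by an absolute factor, we may assume $m_i\ge\Lambda/R$. This forces $R\ge\Lambda$, so taking $\Lambda$ large also makes $\kappa$ small in terms of $K$. Write~\eqref{eq:particles} as $\dot x=b+z$, where
\begin{equation*}
b_i=w'(x_i),\qquad z_i=a\sum_{j\text{ rival of }i}m_j(x_i-\lambda x_j)G(x_i,x_j).
\end{equation*}
Let $\|u\|^2=\sum_im_iu_i^2$. For a rival pair $\{i,j\}$, put $r=|x_i-x_j|$, and let $Du$, $\Delta u$, and $|u|$ refer to the vector $(u_i,u_j)$ at the point $(x_i,x_j)$. For a function $f$ of rival pairs, set
\begin{equation*}
\langle f\rangle=a\sum_{\{i,j\}}m_im_jG(x_i,x_j)f_{ij}.
\end{equation*}
Then
\begin{equation}\label{eq:zD}
\|z\|^2=\langle Dz\rangle,\qquad\langle|z|^2\rangle\le\|z\|^2 .
\end{equation}

We show that the following conditions hold at all times:
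\begin{equation}\label{eq:boot}
\min r>2,\qquad\max_i\kappa x_i^2<K^2,\qquad\|z\|<R^{-2}.
\end{equation}
They hold initially. Indeed, $\kappa x_i^2=(\tau x_i)^2/(\sigma^2+\sigma_0^2)<K^2$ and $r^2\ge\frac92\ln(1/\theta)$, so
\begin{equation*}
|z_i|\le\max\,(r+1)e^{-\lambda r^2/2}\le C\max e^{-r^2/3}\le C\theta^{3/2},
\end{equation*}
which is $o(R^{-2})$. Steps 1--3 concern any time at which the non-strict versions of~\eqref{eq:boot} hold.

\emph{Step 1: gaps and positions.}
Split $x_i-\lambda x_j=\lambda(x_i-x_j)+(1-\lambda)x_i$ in the definition of $z_i$. This gives $p(s)\le\sum_{x_i>s}m_iz_i$ for $s\ge0$, and $p(s)\le-\sum_{x_i\le s}m_iz_i$ for $s<0$. In both cases,
\begin{equation}\label{eq:pz}
p(s)\le\sqrt2\,\|z\|\le\sqrt2\,R^{-2}.
\end{equation}
Keeping a single pair in $p$ and using~\eqref{eq:G}, we get $re^{-r^2/2}\le Ce^{K^2}\Lambda^{-2}$. Since $r\ge2$, for large $\Lambda$ this implies
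\begin{equation}\label{eq:gap}
r\ge3\quad\text{for all rival pairs.}
\end{equation}
Next, $|z_i|\le\|z\|/\sqrt{m_i}\le\sqrt{\kappa/\Lambda}$. If $\frac1{25}\le\kappa x_i^2\le K^2$, then $|b_i|\ge\frac15\sqrt\kappa\,e^{-K^2/2}$. So, for large $\Lambda$, every atom in this range satisfies
\begin{equation}\label{eq:drift}
\tfrac{\d}{\d t}|x_i|\le-\tfrac1{10}\sqrt\kappa\,e^{-K^2/2}.
\end{equation}

\emph{Step 2: the interaction is weak.}
We claim that
\begin{equation}\label{eq:moment}
\langle1\rangle\le\langle r^4\rangle\le\eta/R,\qquad\eta\coloneqq C\Lambda^{-1/4}.
\end{equation}
Divide the line into cells $J=[l,l+1)$, $l\in\mathbb Z$. For an occupied cell with total share $m_J$, put $\varrho_J=(Rm_J)^{1/4}\ge\Lambda^{1/4}$. Assign each rival pair to the heavier of its two cells, breaking ties arbitrarily.

By~\eqref{eq:gap}, a pair with a member in $J$ contributes to $p(l-1)$ or to $p(l+1)$. By~\eqref{eq:pz}, the pairs assigned to $J$ with $r\le\varrho_J$ therefore contribute at most $C\varrho_J^3R^{-2}$ to $\langle r^4\rangle$. For those with $r>\varrho_J$, use $r^4G\le Ce^{-\varrho_J}e^{-r}$ and sum over the other cell, whose share is at most $m_J$. They contribute at most
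\begin{equation*}
Cm_J^2e^{-\varrho_J}=C\varrho_J^8e^{-\varrho_J}R^{-2}\le C\varrho_J^3R^{-2}.
\end{equation*}
Since $\varrho_J^3R^{-2}=m_J/(R\varrho_J)$ and $\sum_Jm_J=2$, summing over cells proves~\eqref{eq:moment}.

\emph{Step 3: the interaction force cannot cross the threshold.}
The vector $(m_iz_i)_i$ is minus the gradient of $\langle1\rangle$ with respect to the positions. By~\eqref{eq:hess}, $\frac12\frac{\d}{\d t}\|z\|^2=-\langle H\rangle$, where
\begin{equation*}
H=Dz\,D(z+b)-\lambda\Delta z\,\Delta(z+b)-(1-\lambda)\,z\cdot(z+b).
\end{equation*}
Young's inequality gives
\begin{align*}
H\ge{}&\tfrac34(Dz)^2-2\lambda(\Delta z)^2-2\kappa|z|^2\\
&-(Db)^2-(\Delta b)^2-\kappa|b|^2 .
\end{align*}
By~\eqref{eq:gap} we have $\lambda r^2\ge8$, so \eqref{eq:DD} yields
\begin{equation*}
2\lambda(\Delta z)^2\le\tfrac12(Dz)^2+K^2\kappa|z|^2 .
\end{equation*}
The bounds $|w''|\le\kappa$, $|xw'(x)|\le1$, and $(w')^2\le\kappa/2$ give $|\Delta b|\le\kappa r$, $|Db|\le2\kappa r^2$, and $|b|^2\le\kappa$. Hence
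\begin{equation*}
H\ge\tfrac14(Dz)^2-(K^2+2)\kappa|z|^2-6\kappa^2r^4 .
\end{equation*}
Suppose now that $\|z\|=R^{-2}$. By \eqref{eq:zD}, the Cauchy--Schwarz inequality, and \eqref{eq:moment},
\begin{equation*}
\langle(Dz)^2\rangle\ge\|z\|^4/\langle1\rangle\ge R^{-7}/\eta .
\end{equation*}
Since $\kappa=R^{-3}$, we conclude that, for large $\Lambda$,
\begin{equation}\label{eq:decrease}
\tfrac12\tfrac{\d}{\d t}\|z\|^2\le R^{-7}\Big(K^2+2+6\eta-\frac1{4\eta}\Big)<0 .
\end{equation}

\emph{Step 4: convergence.}
By \eqref{eq:gap}, \eqref{eq:drift}, and \eqref{eq:decrease}, there is no first time at which \eqref{eq:boot} fails. So rivals stay at least $3\tau\ge3\sigma$ apart in the original units, and they keep their order. By~\eqref{eq:drift}, after a finite time all atoms satisfy $\kappa x_i^2\le\frac1{25}$, and all rival pairs lie in $\Omega$. From then on, \eqref{eq:convex} gives $\nabla^2E[u,u]\ge\frac\kappa3\|u\|^2$, and thus
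\begin{equation*}
\tfrac12\tfrac{\d}{\d t}\|\dot x\|^2=-\nabla^2E[\dot x,\dot x]\le-\tfrac\kappa3\|\dot x\|^2 .
\end{equation*}
The positions therefore converge to an equilibrium, which is stable by Lemma~\ref{lem:test}.

Consider the limits of two atoms of the same run. Every point between them is at distance at least $3$ from all rivals, so by~\eqref{eq:convex} their velocity field is strictly decreasing there. It vanishes at both limits, which must then coincide. Hence each run becomes one faction.

Finally, regard $E$ as a function of one position per run. It is strictly convex on the convex set where the runs have the given order, consecutive gaps are at least $2$, and $\kappa x_i^2\le\frac1{16}$. It has at most one critical point there, so the pattern determines the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The upper bounds follow from Theorems~\ref{thm:spread} and~\ref{thm:count}. For the lower bounds, we return to the original units and apply Theorem~\ref{thm:persist} with $K=1$, taking $\Lambda\geq1$. Let $1\le n\le\theta^{-2/3}/(2\Lambda)$. Up to $2n+2$ equally spaced points spanning $[-\sigma_0,\sigma_0]$ have gaps of at least $c\,\theta^{2/3}\sigma_0$, which exceeds $3\sigma\sqrt{\ln(1/\theta)}$ for small $\theta$. Starting from $2n$ such points, assigned alternately to the parties with shares $1/n$, we obtain a stable equilibrium with $n$ equal factions per party.

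Next, take the largest admissible $n$, which is at least $2$ for small $\theta$. Start from $2n+2$ alternating points, with share $\frac12$ at the two ends and share $1/(2n)$ elsewhere. Let $y_1<\dots<y_{2n+2}$ be the limiting positions, and let $S=y_{2n+2}-y_1\ge6n\sigma$. The means of the two parties differ by
\begin{equation*}
\frac S2-\frac1{2n}\sum_{j=1}^n(y_{2j+1}-y_{2j})\ge\frac S2-\frac S{2n}\ge c\,\theta^{1/3}\sigma_0 .
\end{equation*}
The distance $W(\mu_1,\mu_2)$ is at least this difference.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Choose $(\mu_1',\mu_2')\in\mathcal U$ with finite disjoint supports, and a nondegenerate compact interval $J$ that meets neither support. Choose $K\ge1$ so that $[-K\sigma_0,K\sigma_0]$ contains $J$ and both supports, and let $\Lambda$ be given by Theorem~\ref{thm:persist}. There is $\varepsilon\in(0,1)$ such that the pair with components $(1-\varepsilon)\mu_i'+\varepsilon\alpha_i$ lies in $\mathcal U$ for all probability measures $\alpha_1,\alpha_2$ on $J$.

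Take $n=\lfloor\varepsilon\theta^{-2/3}/\Lambda\rfloor$ and $2n$ equally spaced points spanning $J$. Let $\alpha_1$ be uniform on the odd points and $\alpha_2$ on the even points. For small $\theta$, all shares are at least $\Lambda\theta^{2/3}$, and all gaps are at least a fixed multiple of $\theta^{2/3}$. So Theorem~\ref{thm:persist} applies, and the pattern has at least $2n$ runs.
\end{proof}

\end{document}
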